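# Linear Regressions with Data Combined through Crosswalks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear regression whose outcome and regressors come from two unmatched datasets. Each dataset contains auxiliary variables, but these are coded differently and are related only by a crosswalk, that is, by their joint distribution. The usual comonotone bound on the coefficients is then unavailable. We replace it by an integral of minimum cuts. The resulting bounds are sharp if the outcome is binary or the codes are nested, but not in general. Our main result is that each of them misses the corresponding sharp bound by at most half the length of the identified interval. The constant one half is optimal. The result requires only second moments, and holds for any number of regressors and for discrete or continuous codes. With a chain of $L$ crosswalks, the worst-case ratio between the lengths of the two intervals is of exact order $\log L$.

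## 1 Introduction

Datasets that describe the same population seldom describe it in the same terms. One reports ZIP codes and the other counties, or the two use different classifications of occupations. Researchers then turn to a crosswalk, a table giving the share of the population in each pair of categories. This paper asks what such a table reveals about a regression whose outcome $Y$ is in one dataset and whose regressors $X$ are in the other.

Our starting point is D'Haultfœuille, Gaillac and Maurel (2024, DGM hereafter). They show that a variable $W$ recorded in both datasets can narrow the identified set considerably. The sharp upper bound on a coefficient is obtained by making $Y$ and a Frisch–Waugh–Lovell residual comonotone given $W$. They also show, in their Proposition 2, that an auxiliary variable recorded in only one dataset is useless. A crosswalk falls between these two cases. Neither code is common, and the crosswalk involves neither $Y$ nor $X$, yet together they restrict the coefficients.

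There are two simple ways to return to the setting of DGM. One can merge categories until the codes agree, or apportion the records of one dataset to the categories of the other. The first discards information and the second imposes conditional independence. Each can misstate the length of the identified interval by an arbitrarily large factor.

We start instead from another reading of the comonotone bound. It is what one obtains by maximizing each joint tail probability separately and then integrating over thresholds. With a crosswalk, each of these maximizations is a minimum cut problem, so we call the result the *cut bound*. It need not be sharp, because different thresholds may require different distributions. The question is how much is lost.

We first answer this question exactly for one crosswalk. If $[\underline b,\overline b]$ is the identified interval and $\overline c$ the upper cut bound, then
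$$\overline b\le \overline c\le \overline b+\tfrac12(\overline b-\underline b),$$
and the second inequality can be an equality with a $2\times2$ crosswalk. The cut interval is therefore at most twice as long as the identified interval, and every point of its middle third is compatible with the data.

We then consider a chain of $L$ crosswalks, which arises when a classification is revised several times. The worst-case ratio of the two lengths lies between $(3/\pi^2)\ln L$ and $44+32\ln L$. The loss thus grows without bound along a chain, but slowly, and the guarantee does not depend on the number of categories.

**Related literature.** Bounds for regressions with combined data go back to Cross and Manski (2002); see Ridder and Moffitt (2007) for a survey. Pacini (2019) and DGM study best linear predictors, while Fan, Park, Pass and Shi (2025) and Li (2026) study general moment models. In these papers, the datasets are linked by variables that they share.

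In probability, our observed distributions form a series system of overlapping marginals. Rüschendorf (1991) derives bounds for such systems by conditioning and by Bonferroni-type arguments. Closest to us, Wald and Globerson (2017) show that for a chain of discrete variables, the largest probability of a product event is a maximum flow. The formula for a single pair of thresholds is thus theirs. Integrating pointwise bounds is also a known device: Tankov (2011), for instance, applies it to copulas that are partly known. Our contribution is to bound the error of this device, with the best constant for one crosswalk and the best order for several. We are not aware of an earlier guarantee of this kind.

Technically, we turn the solution of a dual linear program into cuts, as is customary for multicommodity flows (Leighton and Rao, 1999). The new ingredient is to use the dual solutions for the upper and the lower bound together.

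**Outline.** Section 2 describes the set-up and Section 3 gives the results. Section 4 concludes. All proofs are in the appendix.

## 2 Set-up and motivation

### 2.1 Set-up

Let $Y\in\mathbb R$ and $X\in\mathbb R^p$. Let $W_0,\dots,W_L$ be random vectors, which we call codes. We know the distributions of
$$(Y,W_0),\quad (W_0,W_1),\quad\dots,\quad (W_{L-1},W_L),\quad (W_L,X).$$
The $L$ middle distributions are the crosswalks. The case $L=0$ is that of DGM. Common regressors are handled by including them in $X$ and in every code.

**Assumption 1.** *The observed distributions come from the same population, $E(Y^2+\|X\|^2)<\infty$, and $E(XX')$ is nonsingular.*

The parameter of interest is $b_d:=d'E(XX')^{-1}E(XY)$, for a given $d\in\mathbb R^p$. Thus $b_d=E[X_dY]$, where $X_d:=d'E(XX')^{-1}X$ is the rescaled Frisch–Waugh–Lovell residual used by DGM. We call a joint distribution of all the variables *compatible* if it has the observed marginals.

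### 2.2 Motivation

**Incompatible classifications.** Health outcomes may be recorded by county and incomes by ZIP code, with a census giving the population of each intersection. Then $L=1$.

**Validation samples.** One dataset may contain self-reported earnings and the other administrative earnings. A validation study that records both, but neither $Y$ nor $X$, provides a crosswalk between continuous codes.

**Successive revisions.** When a classification is revised, agencies often code one sample under both the old and the new version. Datasets separated by $L$ revisions are then linked by $L$ crosswalks, provided these can be taken to describe the same population.

## 3 Identification

We write $\mathcal B$ for the identified set of the vector of coefficients, and $\underline b_d$, $\overline b_d$ for the sharp bounds on $b_d$.

### 3.1 The cut bounds

When $L=0$, DGM show that
$$\overline b_d=E\left[F^{-1}_{X_d|W_0}(U|W_0)\,F^{-1}_{Y|W_0}(U|W_0)\right],\tag{1}$$
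where $U$ is uniform on $[0,1]$ and independent of $W_0$. This is the inequality of Cambanis, Simons and Stout (1976), applied given $W_0$. When $L\ge1$, there is no common variable to condition on.

Consider instead measurable sets $C_0,\dots,C_L$. For any individual, either $W_0\notin C_0$, or $W_L\in C_L$, or the codes leave these sets at some step. Hence $P(Y>y,X_d>x)$ is at most
$$H_d(y,x):=\inf_{C_0,\dots,C_L}\Big\{P(Y>y,W_0\notin C_0)+\sum_{l=1}^LP(W_{l-1}\in C_{l-1},W_l\notin C_l)+P(W_L\in C_L,X_d>x)\Big\}.\tag{2}$$
Every term in (2) is identified. With finitely many categories, (2) is a minimum cut in the network whose arcs are the cells of the crosswalks. Following Hoeffding's covariance formula, we define
$$\overline c_d:=E[Y]E[X_d]+\iint\big[H_d(y,x)-P(Y>y)P(X_d>x)\big]\,dy\,dx,\qquad \underline c_d:=-\overline c_{-d}.\tag{3}$$

**Proposition 1.** *Under Assumption 1, $\mathcal B$ is convex and compact, $H_d(y,x)$ is the sharp upper bound on $P(Y>y,X_d>x)$, and $[\underline b_d,\overline b_d]\subseteq[\underline c_d,\overline c_d]$. The two intervals coincide if $L=0$, or if $Y$ or $X_d$ takes at most two values.*

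In particular, (3) reduces to (1) when $L=0$. For every $L$, it is sharp in linear probability models and in regressions on a single binary treatment.

### 3.2 One crosswalk

#### 3.2.1 Main result

**Theorem 1.** *Under Assumption 1 and if $L=1$, then for every $d$,*
$$\overline c_d-\overline b_d\le\tfrac12(\overline b_d-\underline b_d),\qquad \underline b_d-\underline c_d\le\tfrac12(\overline b_d-\underline b_d).\tag{4}$$
*There are distributions with binary codes and $\overline b_d>\underline b_d$ for which both inequalities are equalities.*

The error in (4) is proportional to the length of the identified interval, rather than to the dispersion of $Y$ and $X$. The cut bounds are therefore accurate whenever the data are informative. In particular, they collapse to a point exactly when $b_d$ is point identified. They also determine the sign of $b_d$ as soon as $0<\overline b_d<3\underline b_d$.

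The theorem also yields an inner bound. Combining (4) with $\underline c_d\le\underline b_d$ and $\overline b_d\le \overline c_d$ gives
$$\left[\tfrac23\underline c_d+\tfrac13\overline c_d,\ \tfrac13\underline c_d+\tfrac23\overline c_d\right]\subseteq[\underline b_d,\overline b_d].$$
For the whole vector of coefficients, let $\mathcal C:=\{b:d'b\le\overline c_d\text{ for all }d\}$. Comparing support functions gives $\mathcal B\subseteq\mathcal C\subseteq\{\frac32b-\frac12\tilde b:\ b,\tilde b\in\mathcal B\}$, in every dimension.

**Sketch of the proof.** Duality attaches to each category a convex function $\phi$, which certifies the upper bound, and a concave function $\chi$, which certifies the lower bound. The slopes of $\phi$ define natural cuts, but these can be poor. For each cell of the crosswalk, the sharp bound pays the maximum of a difference of two such functions, whereas the cuts pay its whole positive variation.

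We therefore push $\phi$ away from $\chi$, forming $\phi_\alpha=\phi+\alpha(\phi-\chi)$, and average the convex conjugates of $\phi_\alpha$ over $\alpha\in[0,1]$. The derivative of this average defines our cuts. A planar inequality (Lemma 3) shows that each cell then costs at most $3/2$ of its contribution to $\overline b_d$, minus $1/2$ of its contribution to $\underline b_d$.

#### 3.2.2 When are the cut bounds sharp?

The following example shows why thresholds can conflict.

**Example 1.** Let the codes be finite. Fix a cell with mass $\gamma:=P(W_0=i,W_1=j)>0$, and a number $a$ such that
$$\gamma<2a\le\min\{P(W_0=i),P(W_1=j)\}.$$
Let $P(Y=1,W_0=i)=P(Y=-1,W_0=i)=a$, with $Y=0$ otherwise. Define $X_o$ in the same way from the event $\{W_1=j\}$. In the regression of $Y$ on $X_o$ and a constant, the bounds on the slope are (see Appendix A.4)
$$\overline b_d=-\underline b_d=\frac{\gamma}{2a},\qquad \overline c_d=-\underline c_d=\frac{\min(a,\gamma)}{a}.$$

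Here $X_oY$ vanishes outside the cell $(i,j)$. High thresholds require the cell to be filled with the pair $(1,1)$, and low thresholds require $(-1,-1)$. If $\gamma\le a$, the cut bound counts the cell twice, and (4) holds with equality.

Say that a finite crosswalk is *nested* if each nonempty cell is the only nonempty one in its row or in its column. This allows categories to be split or merged, but not to overlap partially.

**Proposition 2.** *Fix a finite crosswalk. The cut bounds are sharp for every $d$ and all distributions of $(Y,W_0)$ and $(W_1,X)$ satisfying Assumption 1 if and only if the crosswalk is nested.*

**Is there a simple exact formula?** With finite supports, the sharp bound solves a linear program, but one should not expect this program to simplify. Suppose that $Y$ and a scalar regressor $X_o$ have the same three-point distribution. The upper bound on the slope equals one if and only if $Y=X_o$ is compatible with the data. This amounts to the existence of a nonnegative $r\times c\times3$ array with prescribed two-way margins. De Loera and Onn (2006) prove that every rational polytope $\{z\ge0:Az=b\}$ can be represented, in polynomial time, as a set of such arrays.

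**Comparison with merging and apportioning.** Neither practice has a guarantee like (4). Let $W_0$ and $W_1$ be independent fair Bernoulli variables, with $Y=W_0$ and $X_o=W_1$. The slope is known to be zero, but merging categories until the codes agree leaves only the interval $[-1,1]$.

Apportioning imposes that $X_o$ be independent of $W_0$ given $W_1$. In Example 1, the part of the cell with $X_o\ne0$ then has mass $2a\gamma/P(W_1=j)$. The resulting interval covers at most a fraction $2a/P(W_1=j)$ of the identified one, and this fraction can be arbitrarily small.

**Partially known crosswalks.** Suppose that we only know the crosswalk to lie in some set, for instance because a concordance lists the nonempty cells but not their weights. Taking the supremum of $\overline c_d\le\frac32\overline b_d-\frac12\underline b_d$ over this set shows that (4) also holds for the resulting worst-case bounds.

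### 3.3 Several crosswalks

Let $\kappa_L$ be the smallest constant such that
$$\overline c_d-\underline c_d\le\kappa_L(\overline b_d-\underline b_d)$$
for every $p$, every $d$, and all distributions with $L$ crosswalks that satisfy Assumption 1. Proposition 1 and Theorem 1 give $\kappa_0=1$ and $\kappa_1=2$.

**Theorem 2.** *For every $L\ge1$,*
$$\frac{3}{\pi^2}\ln L\le\kappa_L\le44+32\ln L.$$

The lower bound shows that Theorem 1 does not follow from any general principle about integrating pointwise bounds. The upper bound shows that the loss does not compound from one crosswalk to the next. We have not optimized the constants.

**Sketch of the proof.** For the upper bound, at each pair of thresholds we label every category as predicting either $1\{Y>y\}$ or $1\{X_d>x\}$. The label compares two convex functions built from the dual solutions, with a random tolerance that increases along the chain. For the lower bound, we attach observations to the Farey fractions, giving the value $1/q$ to a fraction with denominator $q$. Every scale of thresholds can then use the whole chain, whereas a single distribution can use it only once.

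## 4 Conclusion

A crosswalk makes variables informative even though they appear in only one of the two main datasets. It also invalidates the comonotone formula, unless the codes are nested. The cut bounds extend this formula, remain sharp for binary outcomes, and at worst double the length of the identified interval. Our results concern population distributions. Inference on the cut bounds, and the exact value of $\kappa_L$ for $L\ge2$, are not addressed here.

## Appendix A. Proofs of the identification results

### A.1 Preliminaries

Fix $d$, write $T:=X_d$, and drop the index $d$. As in DGM, only the distribution of $(W_L,T)$ matters, since $X$ can always be drawn from its conditional distribution given $(W_L,T)$. We may thus regard $\overline b,\underline b,\overline c,\underline c$ as bounds on $E[YT]$, for arbitrary square-integrable scalars $Y$ and $T$.

The function $H$ is Borel, because it is Lipschitz in $(F_Y(y),F_T(x))$. It is at least $P(Y>y,T>x)$. Taking all the $C_l$ empty, or all full, shows that it is at most $\min\{P(Y>y),P(T>x)\}$. It therefore lies between the Fréchet bounds, which gives
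$$|H(y,x)-P(Y>y)P(T>x)|\le\min\{F_Y(y),\,1-F_Y(y),\,F_T(x),\,1-F_T(x)\}.\tag{5}$$
The right side is at most
$$D(y,x):=\min\{P(|Y|+1\ge|y|),\ P(|T|+1\ge|x|)\}.$$
Since $\iint D\le4\,\||Y|+1\|_2\,\||T|+1\|_2$, the integral in (3) converges.

By the *finite case* we mean that all variables have finite support and that $Y,T\in[0,1]$. In that case, (5) implies
$$\overline c=\iint_{[0,1]^2}H,\qquad \underline c=E[Y]-\iint_{[0,1]^2}H^-,\tag{6}$$
where $H^-$ is defined as in (2), with $\{T\le x\}$ in place of $\{T>x\}$.

**Lemma 1.** *To prove (4), the upper bound in Theorem 2, or the inequality $\overline c\le\overline b$ when $Y$ or $T$ takes at most two values, it suffices to treat the finite case.*

*Proof.* Round $Y$, $T$ and every coordinate of every code up to a multiple of $2^{-n}$, and truncate to $[-n,n]$. A superscript $n$ refers to the resulting problem.

Optimal distributions for these problems form a tight sequence. Its limit points are compatible, and $Y^nT^n$ is uniformly integrable along it. Hence $\limsup\overline b^n\le\overline b$.

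The rounded codes offer fewer sets in (2), so
$$H(y,x)\le H^n(y,x)+P(Y>y\ge Y^n)+P(T>x\ge T^n).$$
For almost every $(y,x)$, the last two terms tend to zero and the marginal tail probabilities converge. By (5), the integrands defining $\overline c^n$ are dominated by $D$. Fatou's lemma then gives $\overline c\le\liminf\overline c^n$.

The same arguments apply to $-T^n$, so the stated inequalities pass to the limit. Finally, increasing affine changes of $Y$ and $T$ transform all four bounds by the same increasing affine map. We can therefore rescale to $[0,1]$. ∎

In the finite case, we treat the categories of different codes as distinct. For a function $f$ on a compact interval, let
$$f^*(x):=\max_y\,[xy-f(y)],\qquad f^\circ(x):=\min_y\,[xy-f(y)].$$

**Lemma 2.** *In the finite case, one can attach to each category $j$ a convex function $\phi_j$ and a concave function $\chi_j$ on $[0,1]$, piecewise linear with slopes in $[0,1]$, such that*
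$$\overline b=E\Big[\phi_{W_0}(Y)+\sum_{l=1}^L M_{W_{l-1}W_l}+\phi^*_{W_L}(T)\Big],\qquad \underline b=E\Big[\chi_{W_0}(Y)+\sum_{l=1}^L m_{W_{l-1}W_l}+\chi^\circ_{W_L}(T)\Big],\tag{7}$$
*where $M_{ij}:=\max(\phi_j-\phi_i)$ and $m_{ij}:=\min(\chi_j-\chi_i)$. Adding a constant to any $\phi_j$ or $\chi_j$ preserves (7).*

*Proof.* By linear programming duality, there are functions $f,h_1,\dots,h_L,g$ such that
$$f(y,w_0)+\sum_lh_l(w_{l-1},w_l)+g(w_L,x)\ge xy$$
on the product of the supports, and the left side has expectation $\overline b$.

For categories $j$ of $W_L$, let $\phi_j(y):=\max_{x\in\mathrm{Supp}(T)}[xy-g(j,x)]$. Going backwards, for categories $i$ of $W_{l-1}$, let $\phi_i:=\max_j[\phi_j-h_l(i,j)]$. Then $\phi_{W_0}(Y)\le f(Y,W_0)$, $M_{ij}\le h_l(i,j)$ and $\phi^*_{W_L}(T)\le g(W_L,T)$. So the first expectation in (7) is at most $\overline b$. It is also at least $\overline b$, because its integrand is at least $YT$.

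The lower bound is treated in the same way, with minima. Added constants cancel by telescoping. ∎

### A.2 Proposition 1

The compatible distributions form a convex, weakly compact set, over which $XY$ is uniformly integrable. Hence $\mathcal B$ is convex and compact. Hoeffding's formula and $P(Y>y,T>x)\le H(y,x)$ give $\overline b\le\overline c$.

If $L=0$, then $H(y,x)=E\min\{P(Y>y|W_0),P(T>x|W_0)\}$. The conditionally comonotone distribution attains this value for all $(y,x)$, so $\overline c=\overline b$.

Next, consider the finite case with $Y\in\{0,1\}$. Normalize $\phi_j(0)=0$, let $a_j:=\phi_j(1)\in[0,1]$, and use the sets $C_l=\{j:a_j\le x\}$ in (2). By (6) and (7),
$$\overline c\le E\Big[Ya_{W_0}+\sum_l(a_{W_l}-a_{W_{l-1}})_++(T-a_{W_L})_+\Big]\le\overline b.$$
Reversing the chain and replacing each $C_l$ by its complement leaves (2) unchanged. This handles the case where $T$ takes two values. Lower bounds follow by changing $T$ into $-T$.

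Finally, applying the equality $\overline c=\overline b$ to the variables $1\{Y>y\}$ and $1\{T>x\}$ shows that $H(y,x)$ is sharp. ∎

### A.3 Theorem 1

By Lemma 1, we work in the finite case. Fix $\delta>0$. To a category $i$ of $W_0$, attach $\phi(y):=\phi_i(y)+\delta y^2$ and $\chi:=\chi_i$. To a category $j$ of $W_1$, attach $\psi(x):=\phi_j^*(x)+\delta x^2$ and $\omega:=\chi_j^\circ$. With $M=M_{ij}$ and $m=m_{ij}$, we have
$$\chi(y)+\omega(x)+m\le xy\le\phi(y)+\psi(x)+M\qquad\text{on }[0,1]^2.\tag{8}$$

For $\alpha\in[0,1]$, let $\phi_\alpha:=(1+\alpha)\phi-\alpha\chi$ and $\psi_\alpha:=(1+\alpha)\psi-\alpha\omega$. Define
$$\Phi:=\int_0^1(\phi_\alpha)^*\,d\alpha,\qquad \Psi:=\int_0^1(\psi_\alpha)^*\,d\alpha,\qquad s:=\Phi',\qquad t:=\Psi',\tag{9}$$
and
$$S:=\{(y,x)\in[0,1]^2:\ y<s(x),\ x<t(y)\}.$$
Since $\phi_\alpha$ and $\psi_\alpha$ are strictly convex, $s$ and $t$ are continuous and nondecreasing, with values in $[0,1]$. Note that $s=s_i$ depends only on $i$, and $t=t_j$ only on $j$.

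At the thresholds $(y,x)$, choose $C_0=\{i:y<s_i(x)\}$ and $C_1=\{j:x\ge t_j(y)\}$. The first term of (2) then integrates to the expectation of
$$\int_0^1(Y-s(x))_+\,dx=\max_{x\in[0,1]}[xY-\Phi(x)]+\Phi(0)\le\phi_{1/2}(Y)+\Phi(0).$$
Similarly, the last term integrates to at most $E[\psi_{1/2}(T)+\Psi(0)]$. The middle term integrates to $E|S|$, where $|\cdot|$ denotes area.

Lemma 3 in Appendix A.6 shows that $\Phi(0)+\Psi(0)+|S|\le\frac32M-\frac12m$ for every cell. By (6) and (7),
$$\overline c\le E\big[\phi_{1/2}(Y)+\tfrac32M-\tfrac12m+\psi_{1/2}(T)\big]\le\tfrac32(\overline b+2\delta)-\tfrac12\underline b.$$
Letting $\delta\to0$ gives the first inequality in (4). Changing $d$ into $-d$ gives the second.

Equality holds in Example 1 with independent fair binary codes and $a=\gamma=1/4$. ∎

### A.4 Example 1 and Proposition 2

Consider Example 1. Take any measure of mass $\gamma$ for $(Y,X_o)$ whose marginals are dominated by $P(Y\in\cdot,W_0=i)$ and $P(X_o\in\cdot,W_1=j)$. It can be placed on the cell $(i,j)$ and completed into a compatible distribution, by spreading the remainders proportionally over the other cells.

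We have $|E[X_oY]|\le\gamma$. The value $\gamma$ is reached by putting mass $\gamma/2$ on each of $(1,1)$ and $(-1,-1)$.

Next, $X_oY=\iint_{(-1,1)^2}Z_{y,x}\,dy\,dx$, where
$$Z_{y,x}:=(1\{Y>y\}-1\{y<0\})(1\{X_o>x\}-1\{x<0\}).$$
The difference $E[Z_{y,x}]-P(Y>y,X_o>x)$ is identified. By Proposition 1, the cut bound on $E[X_oY]$ is therefore $\iint\max E[Z_{y,x}]$.

On the positive quadrant, $E[Z_{y,x}]=P(Y=X_o=1)$, with maximum $\min(a,\gamma)$. The negative quadrant gives the same value. On the other two quadrants, the maximum is zero. Dividing by $V(X_o)=2a$ and using symmetry gives the stated bounds.

If the crosswalk is not nested, some cell satisfies $0<\gamma<\min\{P(W_0=i),P(W_1=j)\}$. Example 1 then applies and gives $\overline c>\overline b$.

If the crosswalk is nested, each connected component of its bipartite graph is a star. Let $W$ be the component, which is a function of either code. Choosing for $C_0$ and $C_1$ the categories in a common set of components shows that $\overline c$ is at most the bound (1) computed with $W$.

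This bound is attained. Make $(Y,T)$ comonotone given $W$, draw $W_0$ given $(Y,W)$, and draw $W_1$ given $(T,W)$. One of the two codes is constant on each component, so $(W_0,W_1)$ has the required distribution. ∎

### A.5 Theorem 2

#### 1. Upper bound

We work in the finite case. Let $A_j:=\phi_j-\chi_j$ and $B_j:=\phi_j^*-\chi_j^\circ$. Both are convex on $[0,1]$. Adding constants, we may assume that $\min A_j=0$, attained at $y_j$. Evaluating both conjugates at $y_j$ shows that $B_j\ge0$.

Some affine function lies between $\chi_j$ and $\phi_j$, and it touches both at $y_j$. Its slope $x_j$ can be taken in $[0,1]$, because the slopes of $\phi_j$ and $\chi_j$ lie there. Then $B_j(x_j)=0$.

For categories $i,j$ of consecutive codes, let $w_{ij}:=M_{ij}-m_{ij}$. From $\phi_j\le\phi_i+M_{ij}$ and $\chi_j\ge\chi_i+m_{ij}$, we get
$$A_j\le A_i+w_{ij},\qquad B_i\le B_j+w_{ij}.\tag{10}$$
In particular, $w_{ij}\ge0$. By (7),
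$$\overline b-\underline b=E\Big[A_{W_0}(Y)+\sum_lw_{W_{l-1}W_l}+B_{W_L}(T)\Big].\tag{11}$$

We also have, for $a,a'\ge0$,
$$\big|\{A_j\le a\}\times\{B_j\le a'\}\big|\le2(a+a').\tag{12}$$
Indeed, the function $k(y,x):=xy-\chi_j(y)-\chi_j^\circ(x)$ satisfies $0\le k(y,x)\le A_j(y)+B_j(x)$. The area of a rectangle equals the sum of $k$ at its lower left and upper right corners, minus the sum at the other two corners. This proves (12).

*Labels.* Let $\xi$ be uniform on $[0,1]$ and independent of the data, and set $\theta_l:=1+\xi+l/L\in[1,3]$. Fix $(y,x)$, and label each category $j$ of $W_l$ as follows.

- If $A_j(y)>\theta_lB_j(x)$, the label is $\mathsf Y_+$ when $y<y_j$, and $\mathsf Y_-$ otherwise.
- If $A_j(y)\le\theta_lB_j(x)$, the label is $\mathsf T_+$ when $x<x_j$, and $\mathsf T_-$ otherwise.

For each individual, list the labels of $W_0,\dots,W_L$. Put in front $\mathsf Y_+$ if $Y>y$, and $\mathsf Y_-$ otherwise. Put at the end $\mathsf T_+$ if $T>x$, and $\mathsf T_-$ otherwise. A *fault* is any change between consecutive labels, except a change from a $\mathsf Y$ label to a $\mathsf T$ label.

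In the definition of $H$, use the categories labeled in $\{\mathsf Y_+,\mathsf T_-\}$. In that of $H^-$, use those labeled in $\{\mathsf Y_+,\mathsf T_+\}$. Then $H+H^-$ is at most the expected total number of exits from these two sets along the list.

For a transition between labels $\sigma\to\sigma'$, inspection shows that the number of exits equals
$$1\{\text{fault}\}+1\{\sigma=\mathsf Y_+\}-1\{\sigma'=\mathsf Y_+\}.$$
Summing along the list and using (6),
$$\overline c-\underline c\le\iint_{[0,1]^2}E[\text{number of faults}]\,dy\,dx.\tag{13}$$

*Area of the faults.* For each kind of fault, we bound the area of the set of $(y,x)$ at which it occurs. We use convexity, (10) and (12).

(a) A fault at the first transition requires $j=W_0$ to have a $\mathsf Y$ label, and $y$ to lie between $Y$ and $y_j$. Then $B_j(x)\le A_j(y)\le A_j(Y)$. The area is at most $4A_j(Y)$.

(b) A fault at the last transition requires $j=W_L$ to have a $\mathsf T$ label, and $x$ to lie between $T$ and $x_j$. Then $B_j(x)\le B_j(T)$ and $A_j(y)\le3B_j(T)$. The area is at most $8B_j(T)$.

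Now consider the transition from $i=W_{l-1}$ to $j=W_l$, and write $w=w_{ij}$.

(c) A change between the two $\mathsf Y$ labels requires $y$ to lie between $y_i$ and $y_j$. Then $B_j(x)\le A_j(y)\le A_j(y_i)\le w$. The area is at most $4w$.

(d) A change between the two $\mathsf T$ labels requires $x$ to lie between $x_i$ and $x_j$. Then $B_i(x)\le B_i(x_j)\le w$ and $A_i(y)\le3w$. The area is at most $8w$.

(e) A change from a $\mathsf T$ label to a $\mathsf Y$ label implies, by (10),
$$\theta_lB_i(x)-4w<A_i(y)\le\theta_{l-1}B_i(x).$$
This forces $B_i(x)<4Lw$ and $A_i(y)\le3B_i(x)$. Given $(y,x)$, its probability over $\xi$ is at most $\min\{1,4w/B_i(x)\}$. By (12), the set $\{B_i(x)\le v,\ A_i(y)\le3B_i(x)\}$ has area at most $8v$ for every $v\ge0$. The expected area is thus at most
$$8\int_0^{4Lw}\min\{1,4w/v\}\,dv=32w(1+\ln L).$$

Inserting (a)–(e) in (13) and comparing with (11) gives $\kappa_L\le44+32\ln L$.

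#### 2. Lower bound

Let $Q:=\lfloor\sqrt L\rfloor$. Let $0=r_0<\dots<r_n=1$ be the reduced fractions in $[0,1]$ with denominator at most $Q$, and let $q_k$ be the denominator of $r_k$. Then $r_{k'}-r_k\ge1/(q_kq_{k'})$ for $k<k'$.

Writing $\nu$ for Euler's totient function, we have $n=\sum_{q\le Q}\nu(q)\le1+Q(Q-1)/2$. Hence $2n-1\le L$. We construct a chain with $2n-1$ crosswalks. Repeating a code extends it to length $L$ without changing any bound.

The population has $N=2n+1$ equally likely individuals, named $0,\dots,2n-1$ and $*$.

- Individual $2k$ has $(Y,T)=(1/q_k,0)$.
- Individual $2k-1$ has $(Y,T)=(0,1/q_k)$.
- Individual $*$ has $(Y,T)=(0,0)$.

The code $W_l$ records each individual's name, except that individual $l$ is recorded as $*$.

The only transitions from $W_{l-1}$ to $W_l$ are $*\to*$, $*\to l-1$, $l\to*$, and $j\to j$ for $j\notin\{l-1,l\}$. So under any compatible distribution, there are indices $u\le v$ such that the codes equal $u$ before level $u$, equal $*$ from level $u$ to level $v$, and equal $v$ afterwards.

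If $YT\ne0$, then $u=2k$ and $v=2k'-1$ for some $k<k'$, and $YT=1/(q_kq_{k'})\le r_{k'}-r_k$. Therefore, almost surely,
$$0\le YT\le\sum_{k=0}^{n-1}(r_{k+1}-r_k)\,1\{W_{2k}=W_{2k+1}=*\}.$$
Each event on the right has probability $1/N$, so $\overline b\le1/N$. The original population has $YT=0$, so $\underline c\le\underline b=0$.

At each level, two records have the code $*$. Exchanging their subsequent codes and their values of $T$ preserves all observed distributions. Fix $q\le Q$, and make this exchange at all existing levels $2k-1$ and $2k$ such that $q_k\le q$. For any two consecutive fractions $r_k<r_{k'}$ among those with denominator at most $q$, this produces a record with $(Y,T)=(1/q_k,1/q_{k'})$. There are $\sum_{q'\le q}\nu(q')$ such pairs. Hence $\overline b>0$, and on $[0,1]^2$,
$$H(y,x)\ge\frac1N\sum_{q\le Q}\nu(q)\,1\{\max(y,x)<1/q\}.$$

Integrating, and using $\sum_{q|h}\nu(q)=h$ and $\sum_{k\ge1}k^{-2}=\pi^2/6$,
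$$\frac{\overline c-\underline c}{\overline b-\underline b}\ge\sum_{q\le Q}\frac{\nu(q)}{q^2}\ge\frac6{\pi^2}\sum_{h\le Q}\frac1h\ge\frac6{\pi^2}\ln(Q+1)\ge\frac3{\pi^2}\ln L.$$
For the slope in the regression of $Y$ on $T$ and a constant, $X_d$ is an increasing affine function of $T$. The ratio is therefore the same for this coefficient. ∎

### A.6 Additional lemma

**Lemma 3.** *Let $\phi,\psi$ be strictly convex and $\chi,\omega$ be concave, all Lipschitz on $[0,1]$, and suppose that (8) holds. Define $\Phi,\Psi,s,t$ and $S$ as in Appendix A.3. Then*
$$\Phi(0)+\Psi(0)+|S|\le\tfrac32M-\tfrac12m.$$

*Proof.* **Step 1: reduction to a rectangle.** Let
$$\Lambda(y,x):=\Phi(x)+\Psi(y)-xy,\qquad S^-:=\{(y,x)\in[0,1]^2:y>s(x),\ x>t(y)\}.$$
Let $y_1$ and $y_2$ be the smallest and largest fixed points of $s\circ t$ in $[0,1]$. Put $x_k:=t(y_k)$, $z_k:=(y_k,x_k)$ and $R:=[y_1,y_2]\times[x_1,x_2]$.

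A point of $S$ satisfies $y<s(t(y))$. By the intermediate value theorem, $y<y_2$, and then $x<x_2$. Likewise, a point of $S^-$ has $y>y_1$ and $x>x_1$. If a point of $S$ has $y\le y_1$ or $x\le x_1$, then it has both, by monotonicity. Hence $S\subseteq R_0\cup R$, where $R_0:=[0,y_1]\times[0,x_1]$.

The sets $\{y<s(x)\}$ and $\{x<t(y)\}$ cover $R_0$ up to a null set. Their areas in $R_0$ are $\Phi(x_1)-\Phi(0)$ and $\Psi(y_1)-\Psi(0)$. Inclusion–exclusion gives
$$\Phi(0)+\Psi(0)+|S|=\Lambda(z_1)+|S\cap R|.$$
The same computation in $R$ gives $\Lambda(z_2)-\Lambda(z_1)=|S\cap R|-|S^-\cap R|$. Setting $\tau:=|(S\cup S^-)\cap R|$, it remains to prove
$$\Lambda(z_1)+\Lambda(z_2)+\tau\le3M-m.\tag{14}$$

Suppose first that $z_1=z_2$, so that $\tau=0$. The maximizers defining $(\phi_\alpha)^*(x_1)$ average to $s(x_1)=y_1$. Jensen's inequality then gives
$$\Phi(x_1)\le x_1y_1-\phi(y_1)-\tfrac12\min(\phi-\chi),$$
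and similarly for $\Psi(y_1)$. By (8), $\min(\phi-\chi)+\min(\psi-\omega)\ge m-M$. Hence $\Lambda(z_1)\le M+\frac12(M-m)$, which is (14).

Otherwise, both sides of $R$ have positive length. Write $y=\bar y+\beta\tilde y$ and $x=\bar x+\beta'\tilde x$, so that $R$ becomes $[-1,1]^2$. Subtract $\bar xy$ from $\phi$ and $\chi$, subtract $\bar y(x-\bar x)$ from $\psi$ and $\omega$, and divide all four functions by $\beta\beta'$. This preserves (8) and (9), and divides $\Lambda$, $\tau$, $M$ and $m$ by $\beta\beta'$. We may thus assume that $R=[-1,1]^2$, the four functions now being defined on compact intervals that contain $[-1,1]$.

**Step 2: a bound on $\tau$.** Let $y_0$ be the left endpoint of the domain of $\phi$. Integrals without limits are taken over the relevant domain. Let $p_\alpha(y):=\phi_\alpha'(y)$, which is affine in $\alpha$.

Let $\rho_-(y)$, $\rho_0(y)$ and $\rho_+(y)$ be the measures of the sets of $\alpha\in[0,1]$ for which $p_\alpha(y)$ is below $-1$, in $[-1,1]$, and above $1$. Set $e_{-1}:=\rho_-$ and $e_1:=\rho_-+\rho_0$. By strict convexity,
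$$s(x)=y_0+\int|\{\alpha:p_\alpha(y)\le x\}|\,dy,$$
and the same holds with a strict inequality. Since $s(\pm1)=\pm1$,
$$y_0+\int e_\epsilon=\epsilon\quad(\epsilon=\pm1),\qquad\int\rho_0=2.\tag{15}$$

Let $\hat p_0,\hat p_1$ be the projections of $p_0,p_1$ on $[-1,1]$. On that interval, $(s+1)/2$ is the cdf of a mixture, with weights $\rho_0(y)\,dy/2$, of the uniform distributions between $\hat p_0(y)$ and $\hat p_1(y)$. Let $P_k:=\frac12\int\rho_0\hat p_k$ for $k=0,1$. Define $\hat q_k$ and $Q_k$ in the same way from $\psi$ and $\omega$. We claim that
$$\tau\le2+P_0Q_1+P_1Q_0.\tag{16}$$

The quantity $\tau$ is the area between two monotone curves in $R$. With generalized inverses valued in $[-1,1]$, it equals both $\int_{-1}^1|s-t^{-1}|$ and $\int_{-1}^1|t-s^{-1}|$. It is therefore convex in $s$ and in $t$ separately. The right side of (16) is affine in each mixture. So it suffices to treat a single uniform distribution on each side, say on $[p_-,p_+]$ and $[q_-,q_+]$, possibly degenerate.

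The two curves are then the chord from $(-1,p_-)$ to $(1,p_+)$ and the chord from $(q_-,-1)$ to $(q_+,1)$. They meet at a point $(y_c,x_c)\in[q_-,q_+]\times[p_-,p_+]$. Up to a null set, $S\cap R$ is the quadrilateral with vertices $(y_c,x_c)$, $(1,p_+)$, $(1,1)$ and $(q_+,1)$. Its area is
$$\tfrac12\big[(1-q_+)(1-x_c)+(1-p_+)(1-y_c)\big]\le\tfrac12\big[(1-q_+)(1-p_-)+(1-p_+)(1-q_-)\big].$$
Similarly, $|S^-\cap R|\le\frac12[(1+q_-)(1+p_+)+(1+p_-)(1+q_+)]$. The two bounds add up to $2+p_-q_++p_+q_-$. By the rearrangement inequality, this is at most $2+\hat p_0\hat q_1+\hat p_1\hat q_0$. This proves (16).

Now let $\lambda:=(P_1+Q_1)/4$ and $\mu:=(Q_1-P_1)/8$. Then $|\lambda|+2|\mu|\le\frac12$. Adding $(P_1-Q_1)^2/4$ to the right side of (16) yields
$$\tau\le2+2\big[\lambda P_0+\mu(2P_0-P_1)\big]+2\big[\lambda Q_0-\mu(2Q_0-Q_1)\big].\tag{17}$$

**Step 3: separating the two sides.** For $\epsilon=\pm1$, let
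$$f_\epsilon:=\tfrac12[\phi^*(\epsilon)-\phi(\epsilon)],\qquad g_\epsilon:=\tfrac12[\chi(\epsilon)-\chi^\circ(-\epsilon)].$$
Define $\tilde f_\epsilon$ and $\tilde g_\epsilon$ in the same way from $\psi$ and $\omega$.

By (8), $M\ge\phi^*(\epsilon)-\psi(\epsilon)$ and $M\ge\psi^*(\epsilon)-\phi(\epsilon)$. Likewise, $m\le\chi^\circ(-\epsilon)-\omega(-\epsilon)$ and $m\le\omega^\circ(\epsilon)-\chi(\epsilon)$. Averaging gives $M\ge f_\epsilon+\tilde f_\epsilon$ and $-m\ge g_\epsilon+\tilde g_{-\epsilon}$. Hence
$$3M-m\ge\sum_{\epsilon=\pm1}\Big[(\tfrac32-\epsilon\lambda)(f_\epsilon+\tilde f_\epsilon)+(\tfrac12+\epsilon\mu)(g_\epsilon+\tilde g_{-\epsilon})\Big].\tag{18}$$

We show in Step 4 that, for any $\lambda,\mu$ with $|\lambda|+2|\mu|\le\frac12$,
$$\Phi(1)+\Phi(-1)+2\big[\lambda P_0+\mu(2P_0-P_1)\big]\le\sum_{\epsilon=\pm1}\Big[(\tfrac32-\epsilon\lambda)f_\epsilon+(\tfrac12+\epsilon\mu)g_\epsilon\Big].\tag{19}$$
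Add (19) to its analogue for $(\psi,\omega)$, applied with $(\lambda,-\mu)$. Since
$$\Lambda(z_1)+\Lambda(z_2)=\Phi(1)+\Phi(-1)+\Psi(1)+\Psi(-1)-2,$$
inequalities (17) and (18) then give (14).

**Step 4: proof of (19).** Adding a constant to $\phi$ or $\chi$ changes both sides equally, so assume $\phi(y_0)=\chi(y_0)=0$. Let $r:=\chi'=2p_0-p_1$ and $a:=|p_1-p_0|$. Define the nonnegative functions
$$F_\epsilon:=(\epsilon-p_0)_+-e_\epsilon(\epsilon-p_0),\qquad G_\epsilon:=(\epsilon+r)_+-e_\epsilon(\epsilon+r).$$

For a convex Lipschitz function $h$ vanishing at $y_0$, we have $h^*(x)=xy_0+\int(x-h')_+$. Moreover, $p_0$ is increasing, $r$ is nonincreasing and $0\le e_\epsilon\le1$. By (15), it follows that $\phi(\epsilon)\le\int e_\epsilon p_0$ and $\chi(\epsilon)\ge\int e_\epsilon r$. Therefore
$$f_\epsilon\ge\tfrac12+\int\big(\tfrac12F_\epsilon-e_\epsilon p_0\big),\qquad g_\epsilon\ge\tfrac12+\int\big(\tfrac12G_\epsilon+e_\epsilon r\big).$$

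Because $p_\alpha$ is affine in $\alpha$, we have $\int_0^1(\epsilon-p_\alpha)_+\,d\alpha=e_\epsilon(\epsilon-p_{1/2})+\frac a2e_\epsilon(1-e_\epsilon)$. Hence
$$\Phi(\epsilon)=1+\int\big[\tfrac a2e_\epsilon(1-e_\epsilon)-e_\epsilon p_{1/2}\big].$$

Insert these expressions in (19), and use $2p_{1/2}=3p_0-r$. It then suffices to prove, at each $y$, that
$$\sum_\epsilon\Big[(\tfrac32-\epsilon\lambda)F_\epsilon+(\tfrac12+\epsilon\mu)G_\epsilon\Big]\ge a\sum_\epsilon e_\epsilon(1-e_\epsilon)+2\rho_0\big[(\lambda+2\mu)(\hat p_0-p_0)+\mu(p_1-\hat p_1)\big].\tag{20}$$

If $a=0$, the right side is zero. Changing the signs of $p_0,p_1,\lambda,\mu$ exchanges $\rho_-$ with $\rho_+$, $F_1$ with $F_{-1}$, and $G_1$ with $G_{-1}$. It thus leaves (20) unchanged, so we may assume $p_0<p_1$. We then have three facts.

- If $\rho_0>0$, then $\hat p_0-p_0=a\rho_-$ and $p_1-\hat p_1=a\rho_+$.
- We have $F_\epsilon\ge ae_\epsilon(1-e_\epsilon)$, because $\epsilon-p_0=ae_\epsilon$ whenever $0<e_\epsilon<1$.
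- We have $G_{-1}\ge2a\rho_-\rho_0$. Indeed, if $\rho_->0$, then $1-r=1-p_0+a\ge2+a\ge2a\rho_0$, since $a\rho_0\le\min(2,a)$.

Together with $G_1\ge0$, these facts show that the left side of (20) exceeds the right side by at least
$$a\Big[\rho_-\rho_++\rho_0\rho_+\big(\tfrac12-\lambda-2\mu\big)+\rho_0\rho_-\big(\tfrac32-\lambda-6\mu\big)\Big].$$
This is nonnegative because $|\lambda|+2|\mu|\le\frac12$. Inequality (19) follows, and with it the lemma. ∎
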